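\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\odd}{odd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{TSP with Predictions: A Short Proof by Keeping Every Predicted Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Learned solvers for the Traveling Salesperson Problem (TSP) often produce a
heatmap, which scores each edge by its chance of lying on a good tour. Eliáš,
Grandoni, Polak, and Vercesi showed how to turn a heatmap, in time $O(n^3)$, into
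a tour of expected weight at most $w(X^*)+2\eta$, where $\eta$ is the weighted L1
distance from the heatmap to an arbitrary tour $X^*$. We give a simpler proof of
this theorem. We keep all predicted edges, repair parity, and repair
connectivity. Each repair accounts for one $\eta$, and the analysis takes a few
lines. The same lines prove their two theorems on faster algorithms, which had
separate and longer proofs, and improve the error terms from $11\eta$ and
$4\eta$ to $3\eta$.
\end{abstract}

\section{Introduction}

The Traveling Salesperson Problem (TSP) asks for a lightest closed walk through
all $n$ vertices of an edge-weighted graph. We consider the version in which the
input also contains a \emph{heatmap}, that is, a score in $[0,1]$ for each edge,
meant to indicate the edges of a good solution. The main theorem of
\citet{EGPV26} says that an error of $\eta$ in the heatmap need not cost more
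than $2\eta$ in the tour.

Our contribution is a simpler proof of that theorem, with the same constant and
running time. We first describe the two proofs we know of.

\paragraph{Going through a spanning tree.}
\citet{EGPV26} sample a set $P$ of edges from the heatmap, reset their weights to
zero, compute a minimum spanning tree $T$, and correct the parities of $T$ under
the original weights. Their analysis follows the overlaps of three sets: $P$,
$T$, and the reference tour $X^*$. One lemma compares $T$ with $X^*\cap T$, and
another compares the correction with $X^*\setminus T$. As the correction has to
buy a part of $X^*$, it cannot simply be computed approximately. Their faster
algorithms therefore need new weight functions and new analyses.

\paragraph{Going through cycle covers.}
\citet{Li26} derives the bound $w(X^*)+2\eta$, in polynomial time, from a stronger
bound in terms of squared error. That proof obtains a distribution over cycle
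covers from the minimax theorem, computes it by the ellipsoid method, and links
the cycles of each cover by doubled edges.

\medskip
Both proofs first replace the prediction by a structured object. We show that
this step can be skipped: one can add to $P$ itself whatever it lacks to be
Eulerian. No weights are modified, and each of the two added sets is bounded by
naming one competitor, read off directly from $P$ and $X^*$.

\subsection{Our results}

\paragraph{Definition of TSP.}
A \emph{metric instance} is a complete graph $G=(V,E)$ on $n\ge 3$ vertices with
weights $w\colon E\to\R_+$ that obey the triangle inequality. Its \emph{tours}
are its Hamiltonian cycles, viewed as edge sets. The error of a heatmap
$p\in[0,1]^E$ against a set $A\subseteq E$ with characteristic vector $\chi^A$ is
\[
\eta(p,A)=\sum_{e\in E}\bigl|p_e-\chi^A(e)\bigr|\,w(e).
\]
The theorem we reprove is the following.

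\begin{theorem}[{\citealp[Theorem~1.1]{EGPV26}}]\label{thm:main}
Given a metric instance and a heatmap $p$, a randomized algorithm finds in time
$O(n^3)$ a tour $X$ such that, for every tour $X^*$,
\[
\E[w(X)]\le w(X^*)+2\eta(p,X^*).
\]
\end{theorem}

The whole proof is in Section~\ref{sec:main}, and it uses no tool beyond those of
Christofides' algorithm. The later sections draw further consequences from it.
The first is a near-linear time bound (the input has size $\Theta(n^2)$), which
\citet[Theorem~1.2]{EGPV26} proved with $11$ in place of $3$.

\begin{theorem}\label{thm:fast}
Given a metric instance and a heatmap $p$, a randomized algorithm finds in time
$O(n^2\log n)$ a tour $X$ such that, for every tour $X^*$,
\[
\E[w(X)]\le w(X^*)+3\eta(p,X^*).
\]
\end{theorem}

Section~\ref{sec:det} shows that both theorems also hold deterministically.

\paragraph{Euclidean TSP.}
For points in the plane and a predicted edge set $P$, the coefficient of the
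error is $2+\epsilon$ in time $O((n+|P|)\operatorname{polylog} n)$, for any fixed
$\epsilon>0$; see Section~\ref{sec:euclid}.

\paragraph{Graphical TSP.}
In a \emph{graphical instance}, $G$ is any connected graph with $m$ edges and
nonnegative weights. A tour is the edge multiset of a closed walk through all
vertices, and the prediction is a multiset too. Both are represented by their
multiplicities.

\begin{theorem}\label{thm:graph}
Given a graphical instance and a multiset $P$ of edges, one call to an
$\alpha$-approximation algorithm for minimum-weight $S$-join in $G$ and
$O(m\log n)$ further time suffice to find a tour $X$ such that, for every tour
$X^*$,
\[
w(X)\le w(X^*)+(1+\alpha)\,w(P\Delta X^*).
\]
\end{theorem}

\citet[Theorem~1.3]{EGPV26} make one such call with $\alpha=2$ and obtain the
coefficient $4$. With the same subroutine, and hence the same running time, we
obtain $3$.

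\section{Related work}

\paragraph{TSP with predictions.}
The model and the sampling of $P$ come from \citet{EGPV26}. They also use a
symmetric difference with $X^*$ as a reference join, applied to their tree where
we apply it to $P$. Our inequality~\eqref{eq:F} was proved by
\citet[Lemma~6]{Li26}, with the same accounting, in the case where $P$ is a cycle
cover. What we add is that it can be applied to the raw prediction, whose wrong
parities then cost just one more $\eta$. Li also shows that the coefficient $2$ is
optimal unless $\mathrm{NP}=\mathrm{RP}$. We do not recover Li's results on
squared error or on asymmetric weights.

\paragraph{TSP and arc routing.}
Correcting parity by a matching is the idea behind the algorithms of
\citet{EJ73} and \citet{Chr76}. Our construction, a matching together with a
doubled connecting forest, is classical as well. \citet{FHK78} used it for the
stacker crane problem, and \citet{SvZ16} for path TSP. For the rural postman
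problem, where given edges must be traversed, it is known that the matching and
the forest each weigh at most the cheapest Eulerian extension of those edges
\citep[see, e.g.,][]{BFT18}. This corresponds to the case $P\subseteq X^*$ of our
analysis.

\section{Notation and preliminaries}

For multisets $A,B$ of edges in which an edge has multiplicities $a,b$, its
multiplicity is $a+b$ in $A+B$, $\max\{a-b,0\}$ in $A-B$, and $|a-b|$ in
$A\Delta B$. We write $2A=A+A$. Weights and degrees count multiplicities.

Let $\odd(A)$ be the set of vertices of odd degree in $(V,A)$; its size is even.
We call $A$ \emph{even} if $\odd(A)=\emptyset$, and \emph{connected} if $(V,A)$ is
connected. An \emph{$S$-join} is a set $J\subseteq E$ with $\odd(J)=S$. Counting
modulo $2$ gives $\odd(A+B)=\odd(A\Delta B)=\odd(A)\Delta\odd(B)$.

We use three textbook facts, for a connected graph $G$ with nonnegative weights.

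\begin{fact}[Euler tours and short-cutting]\label{f:euler}
A connected even multiset $A$ is the edge multiset of a closed walk through all
vertices. In a metric instance, skipping repeated visits gives a Hamiltonian
cycle of weight at most $w(A)$, in time $O(|A|)$.
\end{fact}

\begin{fact}[Kruskal's algorithm]\label{f:mst}
Given $A$, a lightest $F\subseteq E$ such that $A+F$ is connected can be found in
time $O(m\log n)$, where $m=|E|$. It is a minimum spanning tree of $G$ with the
components of $(V,A)$ contracted.
\end{fact}

\begin{fact}[\citealp{EJ73,Gab73}]\label{f:join}
Given $S\subseteq V$ of even size, a lightest $S$-join can be found in time
$O(n^3)$. In a metric instance, a lightest perfect matching of $S$ is such a join.
\end{fact}

\section{Algorithm for metric TSP}

From the heatmap we draw a \emph{prediction} $P\subseteq E$ that contains each
edge $e$ with probability $p_e$. Then $e$ lies in $P\Delta X^*$ with probability
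$|p_e-\chi^{X^*}(e)|$, so
\begin{equation}\label{eq:sample}
\E[w(P\Delta X^*)]=\eta(p,X^*).
\end{equation}

\subsection{Algorithm~\ref{alg} and proof of Theorem~\ref{thm:main}}
\label{sec:main}

The set $P$ may have odd vertices and may be disconnected. Algorithm~\ref{alg}
repairs the two defects independently of each other.

\begin{algorithm2e}[H]
\DontPrintSemicolon
\caption{Completing a prediction to a tour}\label{alg}
\textbf{Input:} $G=(V,E)$, weights $w$, prediction $P$\;
$J:=$ lightest $\odd(P)$-join\;
$F:=$ lightest edge set such that $P+F$ is connected\;
\textbf{Output:} short-cutting $X$ of $P+J+2F$\;
\end{algorithm2e}

\medskip
The multiset $P+J+2F$ is even by the choice of $J$ and connected by the choice of
$F$, and it has $O(n^2)$ edges. By Facts~\ref{f:euler}--\ref{f:join}, the
algorithm returns in time $O(n^3)$ a tour with $w(X)\le w(P)+w(J)+2w(F)$. In view
of~\eqref{eq:sample}, Theorem~\ref{thm:main} follows by taking expectations in the
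next statement.

\begin{theorem}\label{thm:P}
For every $P\subseteq E$ and every tour $X^*$, the output of
Algorithm~\ref{alg} satisfies $w(X)\le w(X^*)+2w(P\Delta X^*)$.
\end{theorem}

\begin{proof}
Since $X^*$ is even, $P\Delta X^*$ is a candidate for $J$. Hence
\begin{equation}\label{eq:J}
w(J)\le w(P\Delta X^*).
\end{equation}
Since $X^*$ is connected, $X^*-P$ is a candidate for $F$. Hence
\begin{equation}\label{eq:F}
w(P)+2w(F)\le w(P)+2w(X^*-P)=w(X^*)+w(P\Delta X^*),
\end{equation}
where both sides of the equality count the edges of $P$ once and the other edges
of $X^*$ twice. Now add \eqref{eq:J} and \eqref{eq:F}.
\end{proof}

\subsection{Near-linear time and proof of Theorem~\ref{thm:fast}}

Only the join takes more than $O(n^2\log n)$ time, so we approximate it.

\begin{fact}[\citealp{GW95}]\label{f:gw}
In a connected graph with nonnegative weights, given $S\subseteq V$ of even size,
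an $S$-join of at most twice the minimum weight can be found in time
$O(n^2\log n)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
If Algorithm~\ref{alg} uses an $\alpha$-approximate join, the right-hand side of
\eqref{eq:J} is multiplied by $\alpha$ and \eqref{eq:F} is unchanged. Thus
\begin{equation}\label{eq:alpha}
w(X)\le w(X^*)+(1+\alpha)\,w(P\Delta X^*).
\end{equation}
Take $\alpha=2$ by Fact~\ref{f:gw} and apply \eqref{eq:sample}.
\end{proof}

\begin{remark}
A spanning tree must drop an edge even from a perfect prediction, and the join
must buy it back. That edge may carry half the weight of the tour. To approximate
the join in spite of this, \citet[Section~4.2]{EGPV26} negate the weights of the
predicted edges, treat trees with two odd vertices separately, and distinguish
three cases for the lightest edge of $X^*$. We drop no edge, so our join is paid
for by the error alone and the difficulty does not arise.
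\end{remark}

\section{Euclidean TSP}\label{sec:euclid}

Let $V$ consist of $n$ points in the plane, and let $P$ be given as a list of
pairs. We run Algorithm~\ref{alg} without writing down the complete graph.

To find $F$, compute a Euclidean minimum spanning tree $T_0$ in time $O(n\log n)$
\citep{SH75}, and run Kruskal's algorithm from the components of $P$ using only
the edges of $T_0$. Nothing is lost by this restriction. The ends of an edge
$e\notin T_0$ are joined by a path in $T_0$ with no edge heavier than $e$. So
Kruskal's algorithm on the complete graph, breaking ties in favor of $T_0$, would
reject $e$ anyway.

For $J$ we take a perfect matching of $\odd(P)$ whose weight is within a factor
$1+\epsilon$ of the minimum. The randomized algorithm of \citet{VA99} finds one
with constant probability in time $O(\epsilon^{-3}n\log^6 n)$, and we keep the
best of $O(\log n)$ runs. By Fact~\ref{f:join} and \eqref{eq:alpha}, with high
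probability
\[
w(X)\le w(X^*)+(2+\epsilon)\,w(P\Delta X^*)
\]
for every tour $X^*$. For fixed $\epsilon$, the total time is
$O((n+|P|)\operatorname{polylog} n)$.

\section{Graphical TSP}

The triangle inequality was needed only for short-cutting, and the proof of
Theorem~\ref{thm:P} is insensitive to multiplicities.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Run Algorithm~\ref{alg} with an $\alpha$-approximate join and return $X=P+J+2F$
itself, which is a tour by Fact~\ref{f:euler}. The edges of odd multiplicity in
$P\Delta X^*$ form an $\odd(P)$-join, so $w(J)\le\alpha\,w(P\Delta X^*)$. The
edges that occur in $X^*-P$ form a candidate for $F$, so the inequality in
\eqref{eq:F} holds. The equality in \eqref{eq:F} holds edge by edge, because
$a+2\max\{b-a,0\}=b+|a-b|$. Adding the two bounds proves the theorem.
\end{proof}

\section{Deterministic algorithms}\label{sec:det}

Sampling can be avoided by rounding the heatmap to a nearest, or approximately
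nearest, even set.

\begin{theorem}
The bounds of Theorems~\ref{thm:main} and~\ref{thm:fast} are achieved by
deterministic algorithms with the same running times.
\end{theorem}

\begin{proof}
Let $R=\{e\in E: p_e>1/2\}$ and $c(e)=|2p_e-1|\,w(e)$. Disagreeing with $R$ on an
edge $e$ raises the error by exactly $c(e)$, so
$\eta(p,A)=\eta(p,R)+c(R\Delta A)$ for all $A\subseteq E$. Let $K$ be an
$\alpha$-approximate $\odd(R)$-join for the weights $c$, with $\alpha=1$
(Fact~\ref{f:join}) or $\alpha=2$ (Fact~\ref{f:gw}). Put $P=R\Delta K$, which is
even. For any tour $X^*$, the set $R\Delta X^*$ is an $\odd(R)$-join, and so
\[
\eta(p,P)=\eta(p,R)+c(K)\le\eta(p,R)+\alpha\,c(R\Delta X^*)
\le\alpha\,\eta(p,X^*).
\]
Run Algorithm~\ref{alg} on $P$, with $J=\emptyset$. By \eqref{eq:F} and the
triangle inequality for the weighted L1 distance,
\[
w(X)-w(X^*)\le w(P\Delta X^*)\le\eta(p,P)+\eta(p,X^*)
\le(1+\alpha)\,\eta(p,X^*).\qedhere
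\]
\end{proof}

\section{Conclusions}

The bound $w(X^*)+2\eta$ rests on two properties of a tour. It is even, so the
mispredicted edges repair the parity of the prediction. It is connected, so the
missed edges repair the connectivity. Each property contributes one $\eta$, and an
approximate join affects only the first. For this reason a single argument covers
the metric, Euclidean, and graphical settings, with exact or approximate joins.

\end{document}
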